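\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\TAP}{\operatorname{TAP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The probability of weak recovery in the spiked random tensor with Rademacher prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest probability with which an estimator can reach a prescribed overlap with the Rademacher spike of a symmetric Gaussian $p$-tensor. Below the critical signal-to-noise ratio $\beta_p$, this probability tends to zero by the results of Lesieur et al.\ and of Chen. We compute its exponential rate for every $p\geq 2$, every signal-to-noise ratio and every overlap in $(0,1)$. The rate is the value of a control problem for one bounded martingale. It is also given by the Parisi functional evaluated on order parameters with one downward jump. For $p\geq3$, we deduce that even an undetectable spike can be guessed exponentially better than at random, with a gain governed by the ground state energy of the pure $p$-spin model. Just below $\beta_p$, the rate is constant over an interval of overlaps and is asymptotic to an explicit multiple of $(\beta_p-\beta)^2$.
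\end{abstract}

\tableofcontents

\section{Introduction}

In the spiked tensor model of Montanari and Richard \cite{MR}, a unit vector $u\in\mathbb{R}^N$ is to be estimated from $T=W+\beta u^{\otimes p}$, where $W$ is a symmetric Gaussian tensor. For the Rademacher prior, Perry, Wein, and Bandeira \cite{PWB} bounded the signal-to-noise ratio at which this becomes possible, and Lesieur et al.\ \cite{LMLKZ} found the exact threshold $\beta_p$. Chen \cite{Chen} identified $\beta_p$ with the critical temperature of the Ising pure $p$-spin model. He proved that for $p\geq 3$ and $\beta<\beta_p$ the total variation distance between $T$ and $W$ vanishes. Other priors were treated in \cite{CHL,JLM}.

In \cite{Chen}, weak recovery is called impossible if, for each $v>0$, the probability of reaching overlap $v$ with $u$ tends to zero whatever the estimator. We ask how small the best such probability is. A guess that ignores the data succeeds with probability $e^{-NI(v)+o(N)}$, where $I$ is the rate function of a fair coin. Can one do better when the data cannot be told from pure noise? The question also makes sense above $\beta_p$, for overlaps larger than the one that is typically attainable. Its counterpart in channel coding is the exponent of correct decoding above capacity \cite{Ari,DK}. To our knowledge, it has not been studied for spiked tensors. The replica symmetric formulas of \cite{LMLKZ} do not answer it, since they describe typical tensors, whereas successful guesses may come mostly from atypical ones.

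The aim of this paper is to determine the exponent exactly. The answer extends two devices of \cite{Chen}. The first is the description of $\beta_p$ through an auxiliary function $\rho_\beta$. This function is the second moment of a martingale. We show that the exponent is the least cost of distorting that martingale until the same criterion predicts overlap $v$. The second device is the use, in a bound for two coupled systems, of an order parameter that exceeds $1$ up to some point and then drops. We show that the Parisi functional, minimized over order parameters with such a drop, gives the exponent exactly.

Our approach starts from the observation that the best probability of success is, up to normalization, the expected partition function of the heaviest cap of the hypercube. The generalized Thouless-Anderson-Palmer (TAP) correction of Chen, Panchenko, and Subag \cite{CPS}, which builds on \cite{Sub}, turns this into an exponential moment of a maximum over magnetizations with constrained norm. We bound this moment from above by Guerra's interpolation \cite{Gue}. For the lower bound, we attach a label to each block of coordinates. This converts the rare event into a typical event for a model with vector spins, where the Parisi formula of Chen and Mourrat \cite{CM} applies. Odd $p$ is covered throughout.

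The closest earlier results concern upper large deviations in spin glasses. Talagrand \cite{Tal} computed fractional moments of the partition function. Chen, Guionnet, Ko, Lacroix-A-Chez-Toine, and Mourrat \cite{CGKLM} computed the Laplace transform of the Ising ground state energy, which in our problem corresponds to exact recovery, $v=1$. Boursier \cite{Bou} studied large deviations of the maximum of the generalized TAP free energy. These works are expressed through monotone order parameters, and the downward jump in ours comes from the constraint on the norm. We borrow the passage from the Parisi functional to martingales from Mourrat \cite{Mou}; it rests on the control representation of Auffinger and Chen \cite{AC15}. Non-monotone order parameters also occur, for a different purpose, in the optimization algorithms of \cite{EMS}.

Section \ref{sec2} states the results. Section \ref{sec3} derives them from two propositions on the pure $p$-spin model, which are stated and proved in Section \ref{sec4}. The appendix contains an inequality for the Parisi equation that is used in both sections.

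\section{Main results}\label{sec2}

We first fix the notation. Let $p\geq2$ and $\beta>0$. Let $W$ be the average, over all permutations of the indices, of a $p$-tensor on $\mathbb{R}^N$ with i.i.d.\ $N(0,2/N)$ entries. Put $\Sigma_N=\{\pm1\}^N$ and $S_N=\Sigma_N/\sqrt N$. Let $u$ be uniform on $S_N$ and independent of $W$, and let $T=W+\beta u^{\otimes p}$. We write $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The letter $z$ denotes a standard normal variable.

\begin{definition}
Let $\mathcal{E}_1=S_N$ and let $\mathcal{E}_2$ be the unit sphere of $\mathbb{R}^N$. For $r\in\{1,2\}$ and $0<v<1$, the probability of weak recovery at level $v$ is
$$
P_{N,r}(v)=\sup_{\phi}\p\bigl(|\la u,\phi(T)\ra|\geq v\bigr),
$$
where $\phi$ ranges over measurable maps with values in $\mathcal{E}_r$.
\end{definition}

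Next we introduce the control problem. Set
$$
\xi(s)=\frac{\beta^2s^p}{2},\qquad I(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x).
$$
Let $(B_s)_{s\in[0,1]}$ be a Brownian motion run at the clock $\xi'(s)$, and let $U$ be an independent uniform variable. Let $\mathcal{M}$ be the set of $[-1,1]$-valued martingales in the filtration generated by $B$ and $U$, where $U$ is known at time $0$. Each $M\in\mathcal{M}$ can be written as $dM_s=a_s\,dB_s$. Define
$$
\rho_M(s)=\e M_s^2,\qquad D_M(t)=\frac12\int_0^t\xi''(s)\bigl(\rho_M(s)-s\bigr)ds,
$$
and let $q_M$ be the largest maximizer of $D_M$ on $[0,1]$. With the convention $0/0=0$, the cost of $M$ is
$$
\cC(M)=\e I(M_0)+\frac12\int_0^1\xi''(s)\,\e\frac{\bigl(a_s-(1-M_s^2)\bigr)^2}{1-M_s^2}\,ds.
$$

The cost vanishes for $M^*=\tanh Y$, where $dY_s=\xi''(s)\tanh Y_s\,ds+dB_s$ and $Y_0=0$. The variable $Y_s$ has density $e^{-t/2}\cosh y$ with respect to $N(0,t)$, where $t=\xi'(s)$. We write $\rho_\beta$, $D_\beta$, $q_\beta$ for the quantities attached to $M^*$, and $w_r(\beta,s)=\|M_s^*\|_r$. Explicitly,
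$$
w_1(\beta,s)=\p\bigl(|z|\leq\sqrt{t}\bigr),\qquad w_2(\beta,s)^2=\rho_\beta(s)=e^{-t/2}\,\e\tanh^2(z\sqrt t)\cosh(z\sqrt t).
$$
Thus $\rho_\beta$ is the auxiliary function of \cite{Chen}, and \cite[Theorem 2]{Chen} says that
\begin{equation}\label{crit}
D_\beta\leq0\ \text{on }[0,1]\iff\beta\leq\beta_p,\qquad\qquad D_\beta<0\ \text{on }(0,1]\ \text{ if }\beta<\beta_p.
\end{equation}

Our second formula uses the Parisi equation
\begin{equation}\label{pde}
\partial_s\Phi=-\frac{\xi''(s)}{2}\bigl(\Delta\Phi+\gamma(s)|\nabla\Phi|^2\bigr).
\end{equation}
We only need step functions $\gamma\geq0$ and convex Lipschitz terminal data, for which \eqref{pde} is solved backward by the Cole-Hopf transformation. Given $q\in(0,1]$ and $h\geq0$, solve \eqref{pde} on $[q,1]\times\mathbb{R}$ from $\Phi(1,x)=\log\cosh x$. Then solve it on $[0,q)\times\mathbb{R}$ from $\Phi(q-,x)=\Phi(q,|x|+h)$. Set
$$
\mathcal{P}_q(\gamma,h)=\Phi(0,0)-\frac12\int_0^1s\xi''(s)\gamma(s)ds.
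$$
For $h=0$ this is the usual Parisi functional. Let $\mathcal{N}_q$ be the set of step functions that are nondecreasing with values in $[1,\infty)$ on $[0,q)$, and nondecreasing with values in $[0,1]$ on $[q,1]$. Let $\mathcal{H}_1=[0,\infty)$ and $\mathcal{H}_2=\{0\}$.

\begin{theorem}\label{thm1}
Let $p\geq2$, $\beta>0$, $r\in\{1,2\}$ and $0<v<1$. Then $\lim_{N\to\infty}N^{-1}\log P_{N,r}(v)=-J_r(v)$, where
\begin{equation}\label{J}
J_r(v):=\inf\bigl\{\cC(M):M\in\mathcal{M},\ \|M_{q_M}\|_r\geq v\bigr\}.
\end{equation}
The function $J_r$ is continuous on $(0,1)$, and
\begin{equation}\label{parisi}
J_r(v)=\frac{\beta^2}{4}-\sup_{q\in[v^2,1]}\ \inf_{\gamma\in\mathcal{N}_q,\,h\in\mathcal{H}_r}\bigl(\mathcal{P}_q(\gamma,h)-hv\bigr).
\end{equation}
\end{theorem}

Our second result describes the shape of $J_r$. Let
$$
E_p=\lim_{N\to\infty}\frac12\,\e\max_{\tau\in S_N}\la W,\tau^{\otimes p}\ra
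$$
be the ground state energy of the Ising pure $p$-spin model, see \cite{AC17}. For $p\geq3$, we will see that $Q=\{q\in(0,1]:D_{\beta_p}(q)=0\}$ is nonempty and compact. Put $v_r^*=w_r(\beta_p,\min Q)$ and, for $q\in Q$,
$$
V(q)=\operatorname{Var}\bigl(\log\cosh(t+z\sqrt t)\bigr)-\frac{(p-1)\beta_p^2q^p}{2},\qquad t=\frac{p\beta_p^2q^{p-1}}{2}.
$$

\begin{theorem}\label{thm2}
Let $p\geq3$ and $r\in\{1,2\}$. The following statements hold.
\begin{itemize}
\item[$(i)$] For all $\beta>0$ and $0<v<1$, we have $J_r(v)<I(v)$. Moreover, $J_r(v)=0$ if and only if $v\leq w_r(\beta,q_\beta)$. In particular, $0<J_r<I$ on $(0,1)$ when $\beta<\beta_p$.
\item[$(ii)$] For every $0<\beta_0<\beta_p$ there is a constant $K$ such that, for all $0<\beta\leq\beta_0$ and $0<v<1$,
$$
\bigl|J_1(v)-I(v)+\beta E_pv^p\bigr|\leq K\beta^2v^{2p-2}.
$$
\item[$(iii)$] Let $0<v<v'<v_r^*$. If $\beta<\beta_p$ is close enough to $\beta_p$, then $J_r$ is constant on $[v,v']$. Moreover, $V>0$ on $Q$ and
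$$
\lim_{\beta\uparrow\beta_p}\frac{J_r(v)}{(\beta_p-\beta)^2}=\min_{q\in Q}\frac{\beta_p^2q^{2p}}{8V(q)}.
$$
\end{itemize}
\end{theorem}

Item $(i)$ shows that the data multiply the chance of success by an exponential factor even when $T$ and $W$ are indistinguishable. By $(ii)$, the gain in the exponent is of first order in $\beta$. Its coefficient is a zero temperature quantity, whose Parisi minimizer has infinitely many steps \cite{ACZ}. Replica symmetry breaking therefore enters this Bayesian problem at arbitrarily small $\beta$. Item $(iii)$ says that just below the threshold a large overlap is, on the exponential scale, no harder to reach than a small one. In particular, $J_r$ is not convex there.

\begin{remark}\rm
The definition of weak recovery in \cite{Chen} uses the event $\int|\la u,\tau\ra|\mu_N(T,d\tau)\geq v$ for a probability kernel $\mu_N$ on $S_N$. On this event, a sample from $\mu_N(T,\cdot)$ has overlap at least $v-\delta$ with probability at least $\delta$. The largest probability of the event thus lies between $P_{N,1}(v)$ and $\delta^{-1}P_{N,1}(v-\delta)$, so its exponent is also $J_1(v)$.
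\end{remark}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec3}

\subsection{The variational problems}

In this subsection we show that \eqref{J} and \eqref{parisi} agree. We call $M$ \emph{admissible} for $v$ if $\|M_{q_M}\|_r\geq v$. Note that $s\mapsto\|M_s\|_r$ is nondecreasing.

\begin{lemma}\label{basic}
Let $M\in\mathcal{M}$. Every maximizer $q$ of $D_M$ satisfies $\rho_M(q)=q$. Furthermore, for all $t\in[0,1]$,
\begin{gather}
\cC(M)=\frac{\beta^2}{4}-D_M(1)-\e M_1B_1+\e I(M_1)\geq \e I(M_t)-\e M_tB_t,\label{cost}\\
\e(M_t-M_t^*)^2\leq4e^{8\xi'(1)}\cC(M).\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
The function $\rho_M$ is continuous. At a maximizer, $\rho_M(q)\geq q$ if $q>0$ and $\rho_M(q)\leq q$ if $q<1$. In the remaining cases these inequalities are trivial.

Since $I''(x)=1/(1-x^2)$, It\^o's formula for $I((1-\varepsilon)M)$ and monotone convergence give
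$$
\e I(M_t)=\e I(M_0)+\frac12\int_0^t\xi''\,\e\frac{a_s^2}{1-M_s^2}\,ds.
$$
Also $\e M_tB_t=\int_0^t\xi''\,\e a_s\,ds$. Expanding the square, the part of $\cC(M)$ accumulated up to time $t$ equals
$$
\e I(M_t)-\e M_tB_t+\frac12\int_0^t\xi''(1-\rho_M)\,ds.
$$
As $\int_0^1\xi''(s)(1-s)ds=\beta^2/2$, this proves \eqref{cost}. Finally, $I(x)\geq x^2/2$ and It\^o's isometry yield
$$
\e(M_t-M_t^*)^2\leq4\cC(M)+8\int_0^t\xi''\,\e(M_s-M_s^*)^2ds,
$$
and \eqref{stab} follows from Gronwall's inequality.
\end{proof}

The variable $U$ allows us to mix two martingales, that is, to choose one of them at random at time $0$. The quantities $\cC(M)$, $D_M$ and $\e|M_s|^r$ are affine under mixing. Let $M^{(\delta)}$ be the mixture that equals the constant $1$ with probability $\delta$ and $M$ otherwise. Then
\begin{equation}\label{mix}
\cC(M^{(\delta)})\leq\cC(M)+\delta\log2,\qquad D_{M^{(\delta)}}=(1-\delta)D_M+\delta\bar D,
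\end{equation}
where $\bar D(t)=\frac12\int_0^t\xi''(s)(1-s)ds$ is strictly increasing.

\begin{lemma}\label{cont}
The function $J_r$ in \eqref{J} is nondecreasing, continuous and at most $\log2$ on $(0,1)$. The infimum may be restricted to martingales with $\rho_M(0)>0$ and $\|M_{q_M}\|_r>v$.
\end{lemma}

\begin{proof}
Monotonicity is clear, and the constant $1$ is admissible with cost $\log 2$. By \eqref{mix}, $q_{M^{(\delta)}}\geq q_M$. So if $M$ is admissible for $v$, then $M^{(\delta)}$ is admissible for $(v^r+\delta(1-v^r))^{1/r}$, and $\rho_{M^{(\delta)}}(0)\geq\delta$. Together with the bound on the cost in \eqref{mix}, this gives the remaining claims.
\end{proof}

Below, a star on a convex function denotes its Legendre transform in the space variable.

\begin{lemma}\label{rep}
For every step function $\gamma\geq0$, every $q\in(0,1]$ and every $h\geq0$,
$$
\mathcal{P}_q(\gamma,h)-\frac{\beta^2}{4}=\max_{M\in\mathcal{M}}\Bigl(-\cC(M)+h\,\e|M_q|+\int_0^1(\gamma-1)\,dD_M\Bigr).
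$$
\end{lemma}

\begin{proof}
Let $\varphi=\Phi(q-,\cdot)$. Since $\Phi(q,\cdot)$ is even and convex, $\varphi(x)=\max_\pm\Phi(q,x\pm h)$. Hence
\begin{equation}\label{jump}
\varphi^*(a)\leq\Phi^*(q,a)-h|a|,
\end{equation}
with equality if $a=\varphi'(x)$ for some $x\neq0$. Also $\Phi(0,0)\geq-\e\Phi^*(0,M_0)$. Applying Lemma \ref{ito} of the appendix on $[0,q]$ and on $[q,1]$, we get
$$
\Phi(0,0)\geq\e M_1B_1-\e I(M_1)+h\,\e|M_q|+\frac12\int_0^1\gamma\,\xi''\rho_M\,ds.
$$
Now let $Y$ start at $0$, solve $dY_s=\gamma\xi''\partial_x\Phi(s,Y_s)ds+dB_s$, and jump by $h\sgn(Y_{q-})$ at time $q$. Since $Y_{q-}\neq0$ a.s., the process $M_s=\partial_x\Phi(s,Y_s)$ is continuous at $q$. It is therefore a martingale, and all the inequalities above are equalities for it. We conclude by \eqref{cost}.
\end{proof}

For $1\leq\Lambda\leq\infty$, define
$$
G_\Lambda=\sup_{q\in[v^2,1]}\inf\bigl\{\mathcal{P}_q(\gamma,h)-hv:\ \gamma\in\mathcal{N}_q,\ \gamma\leq1+\Lambda,\ h\in\mathcal{H}_r,\ h\leq\Lambda\bigr\}-\frac{\beta^2}{4}.
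$$

\begin{lemma}\label{dual}
We have $\lim_{\Lambda\to\infty}G_\Lambda=G_\infty=-J_r(v)$. In particular, \eqref{parisi} holds.
\end{lemma}

\begin{proof}
Let $M$ be admissible and $q=q_M$. Then $q=\rho_M(q)\geq v^2$. For $\gamma\in\mathcal{N}_q$, the function $\gamma-1$ is a.e.\ a nonnegative combination of functions $\mathbf{1}_{[t,q)}$ with $t<q$ and $-\mathbf{1}_{[q,t)}$ with $t>q$. Each of these has integral $D_M(q)-D_M(t)\geq0$ against $dD_M$. Lemma \ref{rep} thus gives
$$
g:=\lim_{\Lambda\to\infty}G_\Lambda\geq G_\infty\geq-J_r(v)\geq-\log2.
$$

For the converse, fix $\Lambda<\infty$ and take $q\geq v^2$ at which the expression defining $G_\Lambda$ exceeds $g-1/\Lambda$. The allowed pairs $(\gamma,h)$ have compact convex closure in $L^1\times\mathbb{R}$. The expression in Lemma \ref{rep} is affine under mixing. It is also affine and Lipschitz in $(\gamma,h)$, uniformly in $M$. By Fan's minimax theorem \cite{Fan}, a single $M$ satisfies
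$$
-\cC(M)+h\bigl(\e|M_q|-v\bigr)+\int_0^1(\gamma-1)\,dD_M\geq g-\frac1\Lambda\geq-2
$$
for all allowed $(\gamma,h)$. We test this with $(1,0)$, with $(1+\Lambda\mathbf{1}_{[t,q)},0)$ and, if $r=1$, with $(1,\Lambda)$. This gives
$$
\cC(M)\leq-g+\frac1\Lambda,\qquad\max_{[0,q]}D_M\leq D_M(q)+\frac2\Lambda,\qquad\e|M_q|\geq v-\frac2\Lambda\ \text{ if }r=1.
$$

It remains to make $M$ admissible. Let $q_1$ maximize $D_M$ on $[q,1]$. Then $\rho_M(q_1)\leq q_1$, and $D_M\leq D_M(q_1)+2/\Lambda$ on $[0,1]$. Fix a small $\delta>0$ and put $\tilde M=M^{(\delta)}$ and $q_2=q_{\tilde M}$. By \eqref{mix}, $\delta(\bar D(q_1)-\bar D(q_2))\leq2/\Lambda$. So $q_2\geq q_1-\delta$ once $\Lambda$ is large, and then
$$
\|\tilde M_{q_2}\|_2^2=q_2\geq v^2-\delta.
$$
Also $\rho_M(q_2)\geq q_2-\delta\geq\rho_M(q_1)-2\delta$. Whether or not $q_2<q_1$, it follows that
$$
\e|\tilde M_{q_2}|\geq\e|M_{q_2}|\geq\e|M_{q_1}|-\sqrt{2\delta}\geq\e|M_q|-\sqrt{2\delta}.
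$$
For both values of $r$ and large $\Lambda$, the martingale $\tilde M$ is thus admissible for $v-2\sqrt\delta$. Letting $\Lambda\to\infty$ gives $J_r(v-2\sqrt\delta)\leq-g+\delta\log2$, and Lemma \ref{cont} finishes the proof.
\end{proof}

\subsection{Probability of recovery}

We now relate $P_{N,r}$ to the pure $p$-spin model. For $m,m'\in\mathbb{R}^N$, write $R(m,m')=\la m,m'\ra/N$ and $\|m\|_r=(N^{-1}\sum_i|m_i|^r)^{1/r}$, and let $\mu_m$ be the empirical distribution of the coordinates of $m$. Define
$$
X_N(m)=\frac{\beta N}{2}\bigl\la W,(m/\sqrt N)^{\otimes p}\bigr\ra,\qquad\text{so that}\quad\e X_N(m)X_N(m')=N\xi\bigl(R(m,m')\bigr).
$$
Given $u=\sigma/\sqrt N$, the law of $T$ has density $\exp(X_N(\sigma)-N\beta^2/4)$ with respect to that of $W$. Define the partition function of the cap around $x$ by
$$
Z_N(x)=2^{-N}\sum_{\sigma\in\Sigma_N:\ \la x,\sigma\ra\geq v\sqrt N}e^{X_N(\sigma)}.
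$$
There are finitely many distinct caps, so we may optimize $\phi$ pointwise. Since $\mathcal{E}_r=-\mathcal{E}_r$,
\begin{equation}\label{cap}
\e\max_{x\in\mathcal{E}_r}Z_N(x)\leq e^{N\beta^2/4}P_{N,r}(v)\leq2\,\e\max_{x\in\mathcal{E}_r}Z_N(x).
\end{equation}

For $m\in[-1,1]^N$, let $\mathcal{B}_n(m,\varepsilon)$ be the set of $(\sigma^1,\ldots,\sigma^n)\in\Sigma_N^n$ for which all $R(\sigma^\ell,m)$ and all $R(\sigma^\ell,\sigma^{\ell'})$ with $\ell\neq\ell'$ differ from $R(m,m)$ by less than $\varepsilon$. Set
$$
\TAP_{N,n}(m,\varepsilon)=\frac1{nN}\log\Bigl(2^{-nN}\sum_{\mathcal{B}_n(m,\varepsilon)}\exp\sum_{\ell\leq n}\bigl(X_N(\sigma^\ell)-X_N(m)\bigr)\Bigr).
$$
For a probability measure $\mu$ on $[-1,1]$ with second moment $q$, set
$$
\TAP(\mu)=\inf_\zeta\Bigl(-\int\Phi_\zeta^*(q,a)\mu(da)-\frac12\int_q^1s\xi''(s)\zeta(s)ds\Bigr).
$$
Here $\zeta$ ranges over nondecreasing step functions $[0,1]\to[0,1]$, and $\Phi_\zeta$ solves \eqref{pde} with $\gamma=\zeta$ and $\Phi_\zeta(1,x)=\log\cosh x$. We use the following result, normalized here by the uniform measure.

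\begin{theorem}[Chen, Panchenko, and Subag {\cite[Theorem 1]{CPS}}]\label{cps}
For any $c,t>0$, if $\varepsilon$ is small enough and $n$ is large enough, then for large $N$, with probability at least $1-e^{-cN}$,
$$
|\TAP_{N,n}(m,\varepsilon)-\TAP(\mu_m)|<t\qquad\text{for all }m\in[-1,1]^N.
$$
\end{theorem}

The functional $\TAP$ is weakly continuous, and hence bounded. Indeed, $(q,\zeta)\mapsto\Phi_\zeta(q,\cdot)$ is Lipschitz from $[0,1]\times L^1$ to the uniform distance, and the set of $\zeta$ is totally bounded. The continuous functions $\Phi_\zeta^*$ on $[0,1]\times[-1,1]$ therefore form an equicontinuous family.

We also record a lower bound. On $[q,1)$, every $\zeta$ is a.e.\ a convex combination of indicators $\mathbf{1}_{[t,1)}$ with $t\in[q,1]$. By Lemma \ref{ito}, any $[-1,1]$-valued martingale on $[q,1]$ such that $M_q$ has law $\mu$ satisfies
\begin{equation}\label{taplow}
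\TAP(\mu)\geq\e M_1(B_1-B_q)-\e I(M_1)+\min_{t\in[q,1]}\frac12\int_t^1\xi''(s)\bigl(\e M_s^2-s\bigr)ds.
\end{equation}

For a nonempty set $\mathcal{S}\subseteq[-1,1]^N$, define
$$
A_N(\mathcal{S})=\frac1N\log\e\sup_{m\in\mathcal{S}}\exp\bigl(X_N(m)+N\TAP(\mu_m)\bigr)-\frac{\beta^2}{4}.
$$
Let $\mathcal{S}(v)=\{m\in[-1,1]^N:\|m\|_r\geq v\}$, and let $\mathcal{S}_k(v)$ consist of its points with coordinates in $k^{-1}\mathbb{Z}$.

\begin{lemma}\label{reduce}
Let $t>0$ and $0<v<v'\leq1$. There is an integer $k$ such that, for all large $N$,
$$
A_N\bigl(\mathcal{S}(v')\bigr)-3t\leq\frac1N\log P_{N,r}(v)\leq A_N\bigl(\mathcal{S}_k(v)\bigr)+2t.
$$
\end{lemma}

\begin{proof}
The maximum in \eqref{cap} and the supremum in $A_N$ have means at least $e^{-K_1N}$ and second moments at most $e^{K_1N}$, where $K_1$ depends only on $\beta$ and $p$. Take $c=4K_1$. Choose $K_2$ so that $\max_{\Sigma_N}|X_N|\leq K_2N$ with probability at least $1-e^{-cN}$, and intersect this event with the one in Theorem \ref{cps}. By the Cauchy-Schwarz inequality, the complement carries at most half of each of the means when $N$ is large. It thus suffices to compare the random variables on the intersection.

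\emph{Upper bound.} We use the pinning argument of \cite{Mon,RT}. Let $\nu$ be the Gibbs measure on a nonempty cap around $x\in\mathcal{E}_r$, and let $i_1,i_2,\ldots$ be independent uniform indices. The mean entropy of $\sigma_{i_{j+1}}$ given $\sigma_{i_1},\ldots,\sigma_{i_j}$ lies in $[0,\log2]$. Its decrements in $j$ are mean conditional mutual informations, so one of the first $l$ decrements is at most $1/l$. By Pinsker's inequality, there is a set of at most $l$ coordinates given which $N^{-2}\sum_{i,i'}\operatorname{Cov}(\sigma_i,\sigma_{i'})^2$ has mean at most $2/l$. Hence this quantity is at most $4/l$ conditionally on some subcube of $\nu$-mass at least $2^{-l-1}$.

Let $\nu'$ be the conditional measure and $\bar m$ its mean. For independent samples from $\nu'$, the second moments of $R(\sigma-\bar m,\sigma'-\bar m)$ and $R(\sigma-\bar m,\bar m)$ are at most $4/l$ and $2/\sqrt l$. If $l=l(n,\varepsilon)$ is large, then $(\nu')^{\otimes n}$ gives mass at least $1/2$ to $\mathcal{B}_n(\bar m,\varepsilon/2)$. Moreover, $\|\bar m\|_r\geq\la x,\bar m\ra/\sqrt N\geq v$. Take $k\geq6/\varepsilon$ and round the coordinates of $\bar m$ away from zero to get $m\in\mathcal{S}_k(v)$. Then $\mathcal{B}_n(\bar m,\varepsilon/2)\subseteq\mathcal{B}_n(m,\varepsilon)$, so
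$$
Z_N(x)\leq2^{l+2}\exp\bigl(X_N(m)+N\TAP_{N,n}(m,\varepsilon)\bigr).
$$
The upper bound follows from \eqref{cap} and Theorem \ref{cps}.

\emph{Lower bound.} Let $\delta=v'-v$ and $m\in\mathcal{S}(v')$. Choose $x\in\mathcal{E}_r$ with $\la x,m\ra=\sqrt N\|m\|_r$. Its cap contains the vector of signs of $x$, so $Z_N(x)\geq2^{-N}e^{-K_2N}$. For an element of $\mathcal{B}_n(m,\varepsilon)$, the vectors $(\sigma^\ell-m)/\sqrt N$ have norms at most $2$ and mutual inner products at most $3\varepsilon$. Suppose that $j$ of the $\sigma^\ell$ lie outside the cap. Testing the sum of the corresponding vectors against $x$ gives $j^2\delta^2\leq4j+3\varepsilon j^2$. If $6\varepsilon\leq\delta^2$, then $j\leq8/\delta^2$. Summing over the possible sets of such indices,
$$
\exp\bigl(nX_N(m)+nN\TAP_{N,n}(m,\varepsilon)\bigr)\leq2^nZ_N(x)^n\bigl(2^Ne^{2K_2N}\bigr)^{8/\delta^2}.
$$
Taking $n\geq8(1+2K_2)/(t\delta^2)$ completes the proof.
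\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

In view of Lemmas \ref{cont} and \ref{dual}, only the limit remains to be established. We use Propositions \ref{upper} and \ref{lower} of Section \ref{sec4}.

\begin{proof}[\bf Proof of Theorem \ref{thm1}: Upper bound]
Fix $t>0$ and $\Lambda<\infty$, and take $k$ from Lemma \ref{reduce}. Split $\mathcal{S}_k(v)$ into at most $(N+1)^{2k+1}$ classes according to the value of $\mu_m$. Let $\mathcal{S}$ be one class, with empirical distribution $\mu$ and second moment $q\geq v^2$. Take a pair $(\gamma,h)$ allowed in the definition of $G_\Lambda$, and let $\Phi$ be the associated solution. By \eqref{jump}, for $m\in\mathcal{S}$ and $y\in\mathbb{R}^N$,
$$
\la m,y\ra\leq\sum_{i\leq N}\Phi(q-,y_i)+N\int\Phi^*(q,a)\mu(da)-Nhv.
$$
Here we used $h\|m\|_1\geq hv$, which holds for both values of $r$. Solutions of \eqref{pde} are monotone in the terminal data and additive over coordinates. So the function $\Psi$ of Proposition \ref{upper} satisfies
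$$
\frac{\Psi(0,0)}{N}\leq\Phi(0,0)+\int\Phi^*(q,a)\mu(da)-hv\leq\Phi(0,0)-hv-\TAP(\mu)-\frac12\int_q^1s\xi''\gamma\,ds.
$$
That proposition gives $A_N(\mathcal{S})\leq\mathcal{P}_q(\gamma,h)-hv-\beta^2/4+\varepsilon_N$, where $\varepsilon_N\to0$ does not depend on $\mathcal{S}$, $\gamma$ or $h$. Optimizing over $(\gamma,h)$ and summing over the classes,
$$
\limsup_{N\to\infty}\frac1N\log P_{N,r}(v)\leq G_\Lambda+2t.
$$
We let $t\downarrow0$ and $\Lambda\to\infty$ and apply Lemma \ref{dual}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}: Lower bound]
Let $M\in\mathcal{M}$ satisfy $\rho_M(0)>0$ and $\|M_q\|_r>v'>v$, where $q=q_M$. The law $\mu$ of $M_q$ has second moment $q$. Every $m\in[-1,1]^N$ with $\mu_m$ close enough to $\mu$ belongs to $\mathcal{S}(v')$. Lemma \ref{reduce}, Proposition \ref{lower} and the continuity of $\TAP$ give
$$
\liminf_{N\to\infty}\frac1N\log P_{N,r}(v)\geq\e M_qB_q+D_M(q)+\TAP(\mu)-\frac{\beta^2}{4}.
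$$
The minimum in \eqref{taplow} equals $D_M(1)-D_M(q)$. By \eqref{cost}, the right-hand side is therefore at least $-\cC(M)$. Lemma \ref{cont} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Let $p\geq3$. The volatility of $M^*$ is at most $1$, so $\rho_\beta\leq\xi'$. By Lemma \ref{basic}, every positive maximizer $q$ of $D_\beta$ satisfies $q^{p-2}\geq2/(p\beta^2)$. Thus $Q$ is compact, and letting $\beta\downarrow\beta_p$ in \eqref{crit} shows that it is nonempty.

The estimate \eqref{stab} has the following consequence. Suppose that $\beta_j\to\beta$, and that $M^j$ are martingales for the parameters $\beta_j$ with $\cC(M^j)\to0$ and $q_j:=q_{M^j}\to q$. Then $D_{M^j}\to D_\beta$ uniformly, so
\begin{equation}\label{limit}
q\text{ maximizes }D_\beta\qquad\text{and}\qquad\|M^j_{q_j}\|_r\to w_r(\beta,q).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm2}$(i)$]
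If $v\leq w_r(\beta,q_\beta)$, then $M^*$ is admissible and $J_r(v)=0$. The converse follows from \eqref{limit}. For $\beta<\beta_p$ we have $q_\beta=0$ by \eqref{crit}.

For $0<x<1$, let $M$ solve $dM=(1-M^2)dB$ with $M_0=x$. Then $\cC(M)=I(x)$ and $q_M=\rho_M(q_M)\geq x^2$. The quantity $\e|M_{x^2}|$ is continuous in $x$. It exceeds $x$, because $M_{x^2}$ has mean $x$ and takes both signs. Hence $M$ is admissible for $v$ for some $x<v$, and $J_r(v)<I(v)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}$(ii)$]
In this proof, $c$ and $K$ denote positive constants that depend only on $p$ and $\beta_0$. The function $\rho_\beta(s)$ increases with $\xi'(s)$, and $\rho_{\beta_0}(s)=O(s^{p-1})$. So \eqref{crit} implies
\begin{equation}\label{gap}
D_\beta(t)\leq-c\beta^2t^p\qquad\text{for }t\in[0,1],\ \beta\leq\beta_0.
\end{equation}

\emph{Upper bound.} Put $q=v^2$, and let $M$ solve $dM=(1-M^2)dB$ on $[q,1]$ with $M_q=v$. For $t=\xi'(s)-\xi'(q)$ and $y=z\sqrt t$, Girsanov's theorem and the symmetry of $y$ give
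$$
1-\e M_s^2=(1-v^2)\,\e\frac{e^{-t/2}}{(1+v\tanh y)\cosh y}\geq(1-v^2)\,\e\frac{e^{-t/2}}{\cosh y}\geq(1-v^2)\bigl(1-\rho_\beta(s)\bigr).
$$
Thus $\e M_s^2\leq\rho_\beta(s)+q$. By It\^o's formula,
$$
\e M_1(B_1-B_q)-\e I(M_1)=-I(v)+\frac12\int_q^1\xi''(1-\e M_s^2)\,ds.
$$
Substituting in \eqref{taplow} and using \eqref{gap},
\begin{align*}
\TAP(\delta_v)&\geq-I(v)+\frac12\int_q^1\xi''(s)(1-s)ds-\max_{t\in[q,1]}\Bigl(D_\beta(t)-D_\beta(q)+\frac q2\xi'(t)\Bigr)\\
&\geq-I(v)+\frac{\beta^2}{4}-K\beta^2v^{2p-2}.
\end{align*}
By evenness, $\TAP(\mu_m)=\TAP(\delta_v)$ for all $m\in v\Sigma_N$. Jensen's inequality now shows that
$$
\liminf_{N\to\infty}A_N(v\Sigma_N)\geq\beta E_pv^p-I(v)-K\beta^2v^{2p-2}.
$$
Lemma \ref{reduce}, applied at levels below $v$, and Theorem \ref{thm1} give the upper bound on $J_1(v)$.

\emph{Lower bound.} By $(i)$ and Lemma \ref{cont}, it suffices to consider admissible $M$ with $\cC(M)\leq I(v)$ and $\rho_M(0)>0$. Put $q=q_M$ and $d=\bigl\||M_q|-v\bigr\|_2$, so that $\sqrt q\leq v+d$. Since $I''\geq1$ and $\e|M_q|\geq v$, \eqref{cost} gives
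\begin{equation}\label{low}
\cC(M)\geq I(v)+\frac{d^2}{2}-\e M_qB_q.
\end{equation}
In particular, $d^2\leq2\sqrt{q\xi'(q)}\leq K\beta q^{p/2}$.

Suppose first that $\sqrt q>2v$. Then $d^2>q/4$, so both $\beta$ and $q$ are at least $c$. By \eqref{stab} and \eqref{gap},
$$
0\leq D_M(q)\leq-c\beta^2q^p+K\sqrt{I(v)},
$$
so $v\geq c$ as well. In this case the desired bound is trivial for large $K$.

Suppose now that $\sqrt q\leq2v$. Every $m$ in the supremum of Proposition \ref{lower} satisfies $\|m\|_2\leq2v+\delta$, and $\|m-v\sigma\|_2\leq d+\delta$ for some $\sigma\in\Sigma_N$. The injective norm of $W$ has bounded mean. So the expected supremum of $X_N/N$ over these $m$ is at most $\beta E_pv^p+K\beta(d+\delta)(2v+\delta)^{p-1}+o(1)$. Gaussian concentration and Proposition \ref{lower}, with $\delta\downarrow0$, yield
$$
\e M_qB_q\leq\beta E_pv^p+K\beta dv^{p-1}+K\beta^2v^{2p}.
$$
We insert this in \eqref{low} and minimize over $d$.
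\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}$(iii)$]
Apply Lemma \ref{rep} with $h=0$ and $\gamma=1+y\mathbf{1}_{[0,q)}$, where $|y|<1$. With $t=\xi'(q)$, it reads
\begin{equation}\label{f}
f(y):=\frac{\log\e\cosh^{1+y}(z\sqrt t)}{1+y}-\frac t2-\frac{y(p-1)\xi(q)}{2}=\max_{M\in\mathcal{M}}\bigl(yD_M(q)-\cC(M)\bigr).
\end{equation}
The function $f$ is smooth in $(\beta,q,y)$. Hence any maximizer satisfies $D_M(q)=f'(y)$ and $\cC(M)=yf'(y)-f(y)$. In particular $f(0)=0$ and $f'(0)=D_\beta(q)$. Direct differentiation gives
$$
f''(0)=\operatorname{Var}\bigl(\log\cosh(t+z\sqrt t)\bigr)-(p-1)\xi(q)-2D_\beta(q).
$$
This equals $V(q)$ when $\beta=\beta_p$ and $q\in Q$. To see that it is positive there, test \eqref{f} with $M=(1-\varepsilon)M^*$. We have $\cC(M)=O(\varepsilon^2)$, because $\e\cosh^2Y_s$ is bounded, and $D_M(q)\leq-c\varepsilon$. Taking $\varepsilon$ to be a small multiple of $|y|$ gives $f(y)\geq c'y^2$ for small $y<0$. So $V(q)>0$.

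Next, $\rho_\beta(s)$ depends only on $\xi'(s)$, and $\xi$ is proportional to $\beta^2$. Changing variables in $D_\beta$ gives
$$
\beta\,\partial_\beta D_\beta(q)=\xi'(q)\rho_\beta(q)-(p-1)\xi(q).
$$
For $\beta=\beta_p$ and $q\in Q$, we get $\partial_\beta D_\beta(q)=\beta_pq^p/2=:\chi(q)$. Write $\Delta=\beta_p-\beta$.

Fix $q\in Q$ and $\varepsilon>0$, and put $y=(1+\varepsilon)\Delta\chi(q)/V(q)$. Let $M$ be the maximizer in \eqref{f} constructed in Lemma \ref{rep}. As $\Delta\downarrow0$,
$$
D_M(q)=\varepsilon\Delta\chi(q)+o(\Delta)>0,\qquad\cC(M)=(1+\varepsilon)^2\frac{\chi(q)^2}{2V(q)}\Delta^2+o(\Delta^2).
$$
This martingale starts at $0$ and has volatility $\partial_{xx}\Phi\in[0,3]$. Thus $0<q_M=\rho_M(q_M)\leq9\xi'(q_M)$, which keeps $q_M$ away from $0$. By \eqref{limit}, all limit points of $q_M$ lie in $Q$, and $M$ is admissible for $v'$ when $\Delta$ is small. Therefore
\begin{equation}\label{up}
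\limsup_{\Delta\downarrow0}\frac{J_r(v')}{\Delta^2}\leq\min_{q\in Q}\frac{\chi(q)^2}{2V(q)}.
\end{equation}

Conversely, take any sequence $\Delta\downarrow0$ and any martingales $M$ that are admissible for $v$ and satisfy $\cC(M)\to0$. Since $q_M\geq v^2$, \eqref{limit} shows that along a subsequence $q_M\to q\in Q$ and $M$ is admissible for $v'$. In view of \eqref{up}, this rules out $J_r(v)<J_r(v')$ for small $\Delta$, and the constancy follows.

Along the same subsequence, use \eqref{f} at the point $q_M$ with $y=\Delta\chi(q)/V(q)$. We have $D_M(q_M)\geq0$ and
$$
D_\beta(q_M)\leq D_\beta(q_M)-D_{\beta_p}(q_M)=-\Delta\chi(q)+o(\Delta).
$$
Hence
$$
\cC(M)\geq-f(y)\geq\frac{\chi(q)^2}{2V(q)}\Delta^2+o(\Delta^2).
$$
Applied to near minimizers, this matches \eqref{up} and completes the proof.
\end{proof}

\section{The pure $p$-spin model}\label{sec4}

\subsection{Exponential moments of constrained maxima}

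This section proves the two estimates used above. Both hold for every $p\geq2$. We write $d_2$ for the quadratic Wasserstein distance.

\begin{proposition}\label{upper}
For any $K,\Lambda<\infty$ there is a sequence $\varepsilon_N\to0$ with the following property. Let $q\in(0,1]$, and let $\mathcal{S}\subset\mathbb{R}^N$ consist of at most $e^{KN}$ points with $\|m\|_2^2=q$. Let $\gamma:[0,q)\to[1,1+\Lambda]$ be a nondecreasing step function, and let $\Psi$ solve \eqref{pde} with $\Psi(q,y)=\max_{m\in\mathcal{S}}\la m,y\ra$. Then
$$
\frac1N\log\e\max_{m\in\mathcal{S}}e^{X_N(m)}\leq\frac{\Psi(0,0)}{N}-\frac12\int_0^qs\xi''(s)\gamma(s)ds+\varepsilon_N.
$$
\end{proposition}

\begin{proposition}\label{lower}
Let $M\in\mathcal{M}$ satisfy $\rho_M(0)>0$. Let $q=q_M$ and let $\mu$ be the law of $M_q$. For every $\delta>0$,
$$
\liminf_{N\to\infty}\frac1N\log\e\sup\bigl\{e^{X_N(m)}:m\in[-1,1]^N,\ d_2(\mu_m,\mu)\leq\delta\bigr\}\geq\e M_qB_q+D_M(q).
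$$
\end{proposition}

For odd $p$, both proofs need a Gaussian comparison that tolerates negative overlaps. It rests on Talagrand's positivity principle, in the dimension-free form of \cite[Theorem 1]{Pan07}. For each $\varepsilon>0$, that theorem provides a random function $g$ on the unit sphere of any $\mathbb{R}^d$ with two properties. First, conditionally on some auxiliary variables, $g$ is centered Gaussian with variance at most a constant $K(\varepsilon)$. Second, for every probability measure $\nu$ on the sphere, the probability measure $\nu_g$ proportional to $e^g\nu$ satisfies $\e\nu_g^{\otimes2}(\la\tau,\tau'\ra\leq-\varepsilon)\leq\varepsilon$.

\begin{lemma}\label{compare}
Let $(\pi_i)$ be probability weights on a countable set, and let $\tau_i$ be unit vectors in some $\mathbb{R}^d$. Let $(F_i)$ and $(F_i')$ be centered Gaussian families with the same constant variance. Suppose that
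$$
\e F_i'F_j'-\e F_iF_j\leq KN\max\bigl(-\la\tau_i,\tau_j\ra,0\bigr)\qquad\text{for all }i,j.
$$
Then $\e\log\sum_i\pi_ie^{F_i}\leq\e\log\sum_i\pi_ie^{F_i'}+o(N)$, where the error depends only on $K$ and $N$.
\end{lemma}

\begin{proof}
Take $F$, $F'$ and $g$ independent, and set
$$
\psi(t)=\e\log\sum_i\pi_i\exp\bigl(\sqrt tF_i+\sqrt{1-t}F_i'+g(\tau_i)\bigr).
$$
By Gaussian integration by parts, $2\psi'(t)$ is the expected Gibbs average of $\e F_i'F_j'-\e F_iF_j$ over two replicas. The positivity principle, applied conditionally on $F$ and $F'$, gives $\psi'(t)\leq KN\varepsilon$. By Jensen's inequality, removing $g$ changes $\psi$ by at most $K(\varepsilon)/2$. The error is thus at most $\inf_\varepsilon(KN\varepsilon+K(\varepsilon))=o(N)$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

We run Guerra's interpolation with an independent copy of the Hamiltonian on each first-level branch of the cascade. This device for fractional moments also appears in \cite{CGKLM}.

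Let $\gamma$ take the value $\gamma_j$ on $[q_{j-1},q_j)$, where $0=q_0<\cdots<q_k=q$ and $1\leq\gamma_1<\cdots<\gamma_k$. Fix $b>1+\Lambda$, and let $(c_\alpha)_{\alpha\in\mathbb{N}^k}$ be the Ruelle cascade with parameters $\gamma_j/b$. Write $\alpha\wedge\alpha'$ for the length of the common initial segment of two indices, and put $\theta(s)=s\xi'(s)-\xi(s)$. Take the following independent objects:
\begin{itemize}
\item copies $X_N^i$, $i\in\mathbb{N}$, of $X_N$;
\item a centered Gaussian family $y_\alpha\in\mathbb{R}$ with covariance $N\theta(q_{\alpha\wedge\alpha'})$;
\item a centered Gaussian family $z_\alpha\in\mathbb{R}^N$ with independent coordinates of covariance $\xi'(q_{\alpha\wedge\alpha'})$.
\end{itemize}
On $\mathbb{N}^k\times\mathcal{S}$, set
$$
F(\alpha,m)=b\bigl(X_N^{\alpha_1}(m)+y_\alpha\bigr),\qquad F'(\alpha,m)=b\la z_\alpha,m\ra.
$$
Both families have variance $b^2Nq\xi'(q)$, and both covariances vanish if $\alpha_1\neq\alpha_1'$. Otherwise, with $R=R(m,m')$ and $s=q_{\alpha\wedge\alpha'}$, the covariance of $F'$ minus that of $F$ is
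$$
-b^2N\bigl(\xi(R)-R\xi'(s)+\theta(s)\bigr).
$$
This is nonpositive for $R\geq0$ by convexity, and at most $b^2N\xi(1)|R|$ for $R<0$. So Lemma \ref{compare} applies conditionally on the cascade, with weights $c_\alpha/|\mathcal{S}|$ and unit vectors $m/|m|$.

The recursive formula for cascade averages \cite[Theorem 2.9]{Pan} gives
\begin{align*}
\frac1b\e\log\sum_{\alpha,m}c_\alpha e^{F(\alpha,m)}&\geq\frac1{\gamma_1}\log\e\max_{m\in\mathcal{S}}e^{\gamma_1X_N(m)}+\frac N2\int_0^qs\xi''\gamma\,ds,\\
\frac1b\e\log\sum_{\alpha,m}c_\alpha e^{F'(\alpha,m)}&\leq\Psi(0,0)+\frac{KN}{b}.
\end{align*}
Since $\gamma_1\geq1$, Jensen's inequality allows us to replace $\gamma_1$ by $1$ in the first term. The asserted inequality follows with error $K/b+o(1)$, uniformly in $q$, $\mathcal{S}$ and $\gamma$. As $b$ is arbitrary, the proof is complete.\qed

\subsection{Proof of Proposition \ref{lower}}

The idea is to realize the exponential moment as a maximum over exponentially many independent copies of $X_N$. We compare this maximum with a single model whose spins are labelled blocks of coordinates. For that model we use the following case of the Parisi formula for vector spins.

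\begin{theorem}[Chen and Mourrat {\cite[Theorem 1.1 and Section 8]{CM}}]\label{vector}
Let $L,b>0$ and $q\in(0,1]$. Let $\mathcal{A}$ be a finite subset of the sphere of radius $\sqrt{qL}$ in $\mathbb{R}^d$. Let $\tilde X_n$ be the centered Gaussian process on $\mathcal{A}^n$ with covariance $nL\,\xi(\la a,a'\ra/(nL))$. Then
$$
\lim_{n\to\infty}\frac1{bnL}\e\log\sum_{a\in\mathcal{A}^n}e^{b\tilde X_n(a)}=\inf_\gamma\Bigl(\frac{\Psi_\gamma(0,0)}{L}-\frac12\int_0^qs\xi''(s)\gamma(s)ds\Bigr).
$$
Here $\gamma$ ranges over nondecreasing step functions $[0,q)\to[0,b]$, and $\Psi_\gamma$ solves \eqref{pde} on $\mathbb{R}^d$ with $\Psi_\gamma(q,y)=b^{-1}\log\sum_{a\in\mathcal{A}}e^{b\la a,y\ra}$.
\end{theorem}

The hypothesis in \cite{CM} is that the covariance, as a function of the overlap matrix $O$, is convex on positive semidefinite matrices. This holds for $L\xi(\operatorname{tr}O/L)$ for every $p$. The gradient of this function is a multiple of the identity, so only the scalar overlap enters the formula. Overlaps larger than $q$ can be discarded because $|\nabla\Psi_\gamma|^2\leq qL$. We need only the inequality ``$\geq$''.

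Write $\rho=\rho_M$, $D=D_M$ and $c=D(q)$. Since $\rho(0)>0$, both $c$ and $q$ are positive. The constants in $O(\cdot)$ below depend only on $M$, $\beta$ and $p$.

\medskip
\noindent{\bf Step 1: Labelled blocks.} Let $b$ be a large integer and $\eta=b^{-2}$. For large $L$, choose $m^L\in[-1,1]^L$ with coordinates in $\eta\mathbb{Z}$ and $d_2(\mu_{m^L},\mu)\leq2\eta$. Let $\Pi$ be the set of its rearrangements. Put
$$
\lambda=\frac{\sqrt{qL}}{|m^L|}=1+O(\eta),\qquad K_L=\bigl\lceil e^{(c+\eta)L}\bigr\rceil,\qquad\mathcal{A}=\{\lambda\,e_k\otimes m:k\leq K_L,\ m\in\Pi\},
$$
where $(e_k)$ is the standard basis of $\mathbb{R}^{K_L}$. Note that $\log|\mathcal{A}|=O(L\log b)$. In the next two steps we show that if $L$ is large, then every $\gamma$ in Theorem \ref{vector} satisfies
\begin{equation}\label{claim}
\frac{\Psi_\gamma(0,0)}{L}-\frac12\int_0^qs\xi''\gamma\,ds\geq\e M_qB_q+2c-O(1/b).
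\end{equation}

\medskip
\noindent{\bf Step 2: Choice of the label.} Fix $\gamma$ and put $S(s)=\frac12\int_0^s\xi''\rho$. The function $\sqrt{c/S(s)}$ is continuous and decreasing on $(0,q]$, and it diverges at $0$. Let $s_0>0$ be the supremum of those $s\in(0,q)$ at which it exceeds $\gamma(s)$, and let $\vartheta=\sqrt{c/S(s_0)}$. Then
\begin{equation}\label{cross}
\gamma\leq\vartheta\ \text{on }[0,s_0),\qquad\gamma\geq\vartheta\ \text{on }(s_0,q),\qquad\vartheta^2\xi'(s_0)\leq\frac{2c}{\rho(0)}.
\end{equation}
Let $P$ be the law of $\omega=(U,B)$, and define $\hat P$ by
$$
\log\frac{dP}{d\hat P}=\vartheta\int_0^{s_0}M_s\,dB_s+\frac{\vartheta^2}{2}\int_0^{s_0}\xi''M_s^2\,ds.
$$
Under $P$, this variable has mean $c$. By \eqref{cross}, its variance is $O(1)$ uniformly in $\gamma$. By Girsanov's theorem, under $\hat P$ the process
$$
\hat B_s=B_s+\vartheta\int_0^{s\wedge s_0}\xi''(t)M_t\,dt
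$$
is a Brownian motion with clock $\xi'$ in the filtration of $\omega$.

Take independent samples $\omega^k=(\omega^{k,i})_{i\leq L}$, $k\leq K_L$, from $\hat P^{\otimes L}$. Let $(\mathcal{G}_s)$ be their joint filtration, enlarged at time $0$ by an independent uniform variable. The likelihood ratio $\ell=dP^{\otimes L}/d\hat P^{\otimes L}$ is determined at time $s_0$. We may therefore choose a $\mathcal{G}_{s_0}$-measurable label $\kappa$ that, given all the samples, equals $k$ with probability proportional to $\ell(\omega^k)$. This is the selection rule used for soft covering in information theory, see \cite{Cuff}. By Jensen's inequality, the density of $\omega^\kappa$ with respect to $P^{\otimes L}$ is
$$
\e\frac{K_L}{\ell(\cdot)+\sum_{k\geq2}\ell(\omega^k)}\geq\frac{K_L}{\ell(\cdot)+K_L}.
$$
Chebyshev's inequality then gives, uniformly in $\gamma$,
\begin{equation}\label{tv}
d_{TV}\bigl(\operatorname{Law}(\omega^\kappa),P^{\otimes L}\bigr)\leq e^{-\eta L/2}+P^{\otimes L}\bigl(\ell>e^{(c+\eta/2)L}\bigr)\longrightarrow0\qquad\text{as }L\to\infty.
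\end{equation}

\medskip
\noindent{\bf Step 3: Lower bound on the Parisi functional.} Write $M_s^k=(M_s(\omega^{k,i}))_{i\leq L}$, and define $\hat B_s^k$ in the same way. Let $m$ be a point of $\Pi$ closest to $M_q^\kappa$. Set
$$
\mathbf{B}_s=\sum_ke_k\otimes\hat B_s^k,\qquad\mathbf{M}_s=\e\bigl[\lambda\,e_\kappa\otimes m\,\big|\,\mathcal{G}_s\bigr].
$$
Since $\Psi_\gamma^*(q,\cdot)\leq0$ on $\mathcal{A}$, Lemma \ref{ito} gives
$$
\Psi_\gamma(0,0)\geq\lambda\,\e\la m,\hat B_q^\kappa\ra+\frac12\int_{s_0}^q\gamma\,\xi''\,\e|\mathbf{M}_s|^2ds.
$$
For $s\geq s_0$, the vector $e_\kappa\otimes M_s^\kappa$ is $\mathcal{G}_s$-measurable, so
$$
\e|\mathbf{M}_s|^2\geq2\lambda\,\e\la m,M_s^\kappa\ra-\e|M_s^\kappa|^2.
$$

By \eqref{tv}, we may evaluate these expectations as if $\omega^\kappa$ had law $P^{\otimes L}$, with an error $o(L)$ that is uniform in $\gamma$ and $s$. For the unbounded term $\la m,\hat B_q^\kappa\ra$ this uses the Cauchy-Schwarz inequality. The required second moments are $\e\max_k|\hat B_q^k|^2=O(L)$ and, by \eqref{cross}, $\e_P\hat B_q^2=O(1)$.

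Under $P^{\otimes L}$, the law of large numbers gives $\e|m-M_q^\kappa|^2\leq9\eta^2L$ for large $L$. Also $\e_PM_q\hat B_q=\e M_qB_q+2\vartheta S(s_0)$. Hence, for large $L$ and $s\in[s_0,q]$,
$$
\frac{\lambda\,\e\la m,\hat B_q^\kappa\ra}{L}\geq\e M_qB_q+2\vartheta S(s_0)-O(\eta),\qquad\frac{\e|\mathbf{M}_s|^2}{L}\geq\rho(s)-O(\eta).
$$
Recall that $\gamma\leq b$, and that $\gamma\leq\vartheta$ before $s_0$. The left-hand side of \eqref{claim} is therefore at least
$$
\e M_qB_q+\vartheta S(s_0)+\vartheta D(s_0)+\int_{s_0}^q\gamma\,dD-O(b\eta).
$$
On $(s_0,q)$, the function $\gamma-\vartheta$ is nonnegative and nondecreasing. Since $q$ maximizes $D$, the last integral is at least $\vartheta(c-D(s_0))$. Finally,
$$
\vartheta S(s_0)+\vartheta c=c\Bigl(\frac1\vartheta+\vartheta\Bigr)\geq2c,
$$
which proves \eqref{claim}.

\medskip
\noindent{\bf Step 4: Removal of the labels.} Fix $L$ for which \eqref{claim} holds. An element of $\mathcal{A}^n$ is a pair $(\mathbf{k},m)$ with $\mathbf{k}\in\{1,\ldots,K_L\}^n$ and $m\in\Pi^n$. Let $X_{nL}^{\mathbf{k}}$ be independent copies of $X_{nL}$. Apply Lemma \ref{compare} to $F=b\tilde X_n$ and $F'=bX_{nL}^{\mathbf{k}}(\lambda m)$, with the normalized elements of $\mathcal{A}^n$ as unit vectors. The hypothesis holds because the covariances agree when $\mathbf{k}=\mathbf{k}'$, and that of $F'$ vanishes otherwise. Theorem \ref{vector} and \eqref{claim} give
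$$
\liminf_{n\to\infty}\frac1{nL}\e\max_{\mathbf{k},m}X_{nL}^{\mathbf{k}}(\lambda m)\geq\e M_qB_q+2c-O\Bigl(\frac{\log b}{b}\Bigr).
$$
For general $N$, put $n=\lfloor N/L\rfloor$ and pad each $m\in\Pi^n$ with zeros. By homogeneity, the process $X_N(m)$ has the law of $\lambda^{-p}(nL/N)^{(p-1)/2}X_{nL}(\lambda m)$. So the same lower bound holds for independent copies $X_N^{\mathbf{k}}(m)$. By Jensen's inequality,
$$
\e\max_{\mathbf{k},m}X_N^{\mathbf{k}}(m)\leq n\log K_L+\log\e\max_{m\in\Pi^n}e^{X_N(m)}.
$$
For large $L$ we have $n\log K_L\leq(c+2\eta)N$. For large $b$ and $N$, the padded vectors satisfy $d_2(\mu_m,\mu)\leq3\eta\leq\delta$. Letting $N\to\infty$ and then $b\to\infty$ completes the proof.\qed

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

We prove here the martingale inequality for \eqref{pde}. It is a version of the computation in \cite{AC15,Mou}. We include it because we need it in any dimension and without monotonicity of $\gamma$.

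\begin{lemma}\label{ito}
Let $\varphi$ be convex and Lipschitz on $\mathbb{R}^d$, and let $\gamma\geq0$ be a step function. Let $\Phi$ solve \eqref{pde} on $[t_0,t_1]$ with $\Phi(t_1,\cdot)=\varphi$. Let $\mathbf{B}$ be a $d$-dimensional Brownian motion with clock $\xi'$ in a filtration $(\mathcal{G}_s)$. Every bounded $\mathbb{R}^d$-valued martingale $M$ satisfies
$$
-\e\Phi^*(t_0,M_{t_0})\geq-\e\varphi^*(M_{t_1})+\e\la M_{t_1},\mathbf{B}_{t_1}-\mathbf{B}_{t_0}\ra+\frac12\int_{t_0}^{t_1}\gamma\,\xi''\,\e|M_s|^2ds.
$$
If $dY_s=\gamma\xi''\nabla\Phi(s,Y_s)ds+d\mathbf{B}_s$ and $Y_{t_0}$ is integrable, then $M_s=\nabla\Phi(s,Y_s)$, extended to $t_1$ by continuity, is a martingale for which equality holds.
\end{lemma}

\begin{proof}
The Cole-Hopf formula shows that $\Phi(s,\cdot)$ is convex with bounded gradient. Its higher derivatives are bounded for $s$ away from $t_1$. Given $M$ and $x\in\mathbb{R}^d$, let $dY_s=\gamma\xi''M_s\,ds+d\mathbf{B}_s$ with $Y_{t_0}=x$. By It\^o's formula, $\Phi(s,Y_s)$ has drift
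$$
\gamma\xi''\Bigl(\la M_s,\nabla\Phi\ra-\frac12|\nabla\Phi|^2\Bigr)\leq\frac12\gamma\xi''|M_s|^2.
$$
Moreover, $\varphi(Y_{t_1})\geq\la M_{t_1},Y_{t_1}\ra-\varphi^*(M_{t_1})$. Combining these with the martingale property,
$$
\Phi(t_0,x)-\la M_{t_0},x\ra\geq\e\Bigl[-\varphi^*(M_{t_1})+\la M_{t_1},\mathbf{B}_{t_1}-\mathbf{B}_{t_0}\ra+\frac12\int_{t_0}^{t_1}\gamma\,\xi''|M_s|^2ds\,\Big|\,\mathcal{G}_{t_0}\Bigr].
$$
We take the infimum over rational $x$ and then the expectation to obtain the inequality.

For the second assertion, differentiating \eqref{pde} shows that $\nabla\Phi(s,Y_s)$ has no drift. It is thus a bounded martingale, and by convexity its limit at $t_1$ is a subgradient of $\varphi$ at $Y_{t_1}$. With $x=Y_{t_0}$, the bound on the drift and Fenchel's inequality are both equalities, and this $x$ attains the infimum.
\end{proof}

\end{document}
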